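# Symmetry without a Responsibility Gap in Collective Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-making mechanism is gap-free if some agent is counterfactually responsible for each of its outcomes. Naumov and Tao proved that, for Yes/No decisions, such a mechanism must elect a dictator. This paper asks whether it can nevertheless treat all agents alike.

Call a finite deterministic mechanism anonymous if every permutation of its $n\ge2$ agents extends to an automorphism, which may rename actions. The paper shows that anonymous gap-free mechanisms always exist. It finds the exact number of actions per agent and move that they need: $n$ if $n$ is prime, 2 if $n=4$, 3 if $n=6$, and $n-1$ otherwise. It also proves that, if the election has at most $r$ rounds, the optimal number of bits per action is $n^{1/r}$ up to a factor of $O(\log n)$. One round requires exponentially many actions. With polynomially many actions, $\Theta(\log n)$ rounds are necessary and sufficient.

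## 1 Introduction

When a group of people or AI agents makes a decision, we often want somebody to be answerable for the result. We also want the rules to give nobody a special position. These two demands appear to conflict. Naumov and Tao [2025] have shown that a mechanism for binary decisions has no responsibility gap exactly when it is an *elected dictatorship*: however the process unfolds, at some moment one agent is able to enforce either outcome.

Their theorem says that the agents must become unequal at some point. It does not say whether they must be unequal from the start. The model has no chance moves, so the dictator cannot be chosen by lot. Nor can a tied vote be repeated until the tie disappears, because the election has to succeed on every path of a finite tree.

In this paper, we show that the two demands are compatible if equal treatment is understood up to the names of actions, and we determine the cost. Theorem 1 gives the exact number of actions needed when all agents play the same role. Theorem 2 does this for the stronger requirement that all assignments of agents to roles are equivalent. Theorem 3 gives a nearly tight trade-off between actions and rounds under the stronger requirement. Related work is discussed after Definition 4 and after the statements of Theorems 2 and 3.

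## 2 Decision-making Mechanisms

Suppose that Alice and Bob use the game Odds and Evens to settle who decides on a proposal. They simultaneously announce one bit each. If the bits agree, then Alice chooses between *Yes* and *No*. Otherwise, Bob does. Whoever makes that choice could have prevented the outcome, so somebody is always responsible for it.

We use the finite version of the model of Naumov and Tao [2025]. Throughout the paper, $\mathcal A$ is a set of $n\ge2$ agents and logarithms are binary.

**Definition 1.** A *mechanism* is a finite rooted tree whose leaves are labelled *Yes* or *No*. At each decision (non-leaf) node $v$, each agent $a$ has a finite nonempty set of actions $\Delta_v^a$, and a function $\tau_v$ maps the set $\prod_a\Delta_v^a$ of action profiles onto the children of $v$.

The *width* of a mechanism is the largest size of a set $\Delta_v^a$. Its *depth* is the largest number of edges on a path from the root to a leaf. We think of depth $r+1$ as $r$ rounds of election followed by the decision. Odds and Evens has width 2 and depth 2.

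For an outcome $o$, the set $win_a(o)$ of nodes from which agent $a$ can enforce $o$ is defined by backward induction. A leaf belongs to it if its label is $o$. A decision node belongs to it if $a$ has an action there that leads into $win_a(o)$ whatever the others do. We write $\bar o$ for the opposite outcome.

**Definition 2.** Agent $a$ is *responsible* at a leaf labelled $o$ if a decision node on the path to this leaf belongs to $win_a(\bar o)$. A mechanism is *gap-free* if each leaf has a responsible agent. Agent $a$ is a *dictator* at each node of $win_a(\mathit{Yes})\cap win_a(\mathit{No})$.

We rely on two results of Naumov and Tao [2025, Theorem 1 and Appendix A].

1. A mechanism is gap-free iff each path from the root to a leaf contains a node with a dictator.
2. The sets $win_a(o)$ and $win_b(\bar o)$ are disjoint for $a\ne b$. In particular, a node has at most one dictator.

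## 3 Symmetric Mechanisms

Alice and Bob have no reason to quarrel over who plays "evens". If they exchange places and the names of one player's two actions are swapped, the same mechanism reappears. The next definition captures such transformations.

**Definition 3.** A *symmetry* $g$ of a mechanism consists of a permutation $a\mapsto ga$ of the agents, a label-preserving automorphism $v\mapsto gv$ of the rooted tree, and bijections $g:\Delta_v^a\to\Delta_{gv}^{ga}$ such that
$$\tau_{gv}(g\delta)=g\,\tau_v(\delta)$$
for each decision node $v$ and each profile $\delta$ at $v$. Here $(g\delta)_{ga}=g(\delta_a)$.

**Definition 4.** A mechanism is *equitable* if, for any agents $a$ and $b$, some symmetry maps $a$ to $b$. It is *anonymous* if every permutation of the agents is induced by a symmetry.

Symmetries that may rename actions go back to Nash [1951]. Ham [2018] surveys them for strategic games, where our two conditions are called player transitivity and player $n$-transitivity. He uses Matching Pennies to show why renaming matters. We borrow the word "equitable" from Bartholdi et al. [2021], who study voting rules and do not rename votes.

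The symmetries of a mechanism form a finite group. For a group $H$ acting on a set, $H_x$ denotes the stabiliser of $x$.

**Lemma 1.** *Let $H$ be a group of symmetries that fixes a node $v$.*

1. *If $v$ is a decision node and, for each agent $a$, group $H_a$ fixes an action in $\Delta_v^a$, then $H$ fixes a child of $v$.*
2. *If the mechanism is gap-free and $v$ is a leaf or has only leaves as children, then $H$ fixes an agent.*

*Proof.* For item 1, choose an agent $a$ in each $H$-orbit and an action $\delta_a$ fixed by $H_a$. The rule $\delta_{ha}=h(\delta_a)$ defines a profile fixed by $H$. Thus, $H$ fixes $\tau_v(\delta)$.

For item 2, there is a dictator at $v$ or at an ancestor of $v$. Group $H$ fixes that node. Each symmetry $g$ maps $win_a(o)$ onto $win_{ga}(o)$. Hence, $H$ fixes the unique dictator at that node. ∎

The lemma shows that renaming is indispensable. Suppose that a symmetry $g$ permutes all agents in one cycle and $g^n$ is the identity. Then all agent stabilisers in the group generated by $g$ are trivial. By item 1, this group fixes a leaf. By item 2, the mechanism has a gap. In particular, there is a gap whenever each function $\tau_v$ depends only on the multiset of chosen actions.

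A familiar extension of Odds and Evens is the Modulo mechanism, whose first round is also used for leader election [Abraham et al., 2019]. The agents are the residues modulo $n$. Each announces a residue, and the sum names the dictator. This mechanism is equitable, because a rotation of the agents can be compensated by shifting the actions of one of them.

For $n\ge4$, however, it is not anonymous. Indeed, if a symmetry induces a permutation $\pi$, then $\pi(\sum_a\delta_a)=\sum_a g(\delta_a)$. Changing one action from 0 to 1 shows that $\pi(x+1)-\pi(x)$ does not depend on $x$. Thus, only affine permutations occur. The agents have equal roles, but the mechanism depends on how they are seated around the table.

## 4 Ballots

We build mechanisms one round at a time. Each round respects the permutations that have survived so far, and its result eliminates some of them. Below, $\Gamma$ is a group of permutations of $\mathcal A$.

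**Definition 5.** A *$\Gamma$-ballot* consists of finite nonempty action sets $\Delta^a$, a set $T$ on which $\Gamma$ acts, and a function $\tau:\prod_a\Delta^a\to T$ with the following property. For each $\gamma\in\Gamma$, there are bijections $\alpha_a:\Delta^a\to\Delta^{\gamma a}$ such that $\tau(\delta')=\gamma\tau(\delta)$ whenever $\delta'_{\gamma a}=\alpha_a(\delta_a)$ for all $a$.

The values of $\tau$ are the *results* of the ballot, and $\max_a|\Delta^a|$ is its width. Several ballots can be held simultaneously. The combined width is at most the product of the widths. The stabiliser of a combined result is the intersection of the stabilisers of its parts.

We use two kinds of ballots. In an *open ballot*, $\Gamma$ itself acts on the disjoint union of the action sets, with $\gamma\Delta^a=\Delta^{\gamma a}$, and the result is the whole profile. For example, each agent might name another agent. A permutation that fixes both the result and an agent also fixes her action. Agents who take no part in a ballot are given a single action.

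The second kind, a *sum ballot*, generalises the Modulo mechanism.

**Lemma 2.** *Let $\Gamma$ act by automorphisms on a finite abelian group $W$. Let $U_a$, for $a\in\mathcal A$, be subgroups of $W$ such that $\gamma U_a=U_{\gamma a}$. If $T$ is a $\Gamma$-invariant coset of $\sum_aU_a$, then there is a $\Gamma$-ballot with action sets $U_a$ and set of results $T$.*

*Proof.* Fix $t_0\in T$ and let $\tau(\delta)=t_0+\sum_a\delta_a$. Given $\gamma$, write $\gamma t_0-t_0=\sum_ac_a$ with $c_a\in U_a$. The bijections $\alpha_a(x)=\gamma x+c_{\gamma a}$ satisfy Definition 5. ∎

Call $\Gamma$ *$(k,r)$-electable* if, in some gap-free mechanism of width at most $k$ and depth at most $r+1$, each element of $\Gamma$ is induced by a symmetry. Call it *$k$-electable* if this holds for some $r$.

**Lemma 3.** *Let $k\ge2$.*

1. *If $\Gamma$ fixes an agent, then it is $(k,0)$-electable.*
2. *If a $\Gamma$-ballot has width at most $k$ and $\Gamma_t$ is $(k,r)$-electable for each result $t$, then $\Gamma$ is $(k,r+1)$-electable.*

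*Proof.* For item 1, let the fixed agent choose the outcome.

For item 2, choose a result $t$ in each $\Gamma$-orbit and a mechanism $M_t$ that witnesses the assumption on $\Gamma_t$. For each result $s$ in this orbit, choose $\rho_s\in\Gamma$ with $\rho_st=s$, taking $\rho_t$ to be the identity. Let $M_s$ be a copy of $M_t$ with the agents renamed by $\rho_s$. Hold the ballot at the root and continue with $M_s$ after result $s$. This mechanism is gap-free because each $M_s$ is.

For any $\gamma\in\Gamma$, the permutation $\rho_{\gamma s}^{-1}\gamma\rho_s$ lies in $\Gamma_t$. Thus, it is induced by a symmetry of $M_t$. This gives an isomorphism from $M_s$ to $M_{\gamma s}$ that renames the agents by $\gamma$. These isomorphisms, together with the bijections $\alpha_a$ at the root, form a symmetry that induces $\gamma$. ∎

Call a $\Gamma$-ballot *shrinking* if $\Gamma_t\ne\Gamma$ for each result $t$.

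**Lemma 4.** *Let $a$ be an agent.*

1. *If $\Gamma_a$ has a subgroup of index $k>1$, then there is a shrinking $\Gamma$-ballot of width $k$.*
2. *If $\Gamma_a$ is trivial and a prime $p$ divides $|\Gamma|$, then there is a shrinking $\Gamma$-ballot of width $p$.*

*Proof.* For item 1, let $\Lambda$ be the subgroup. Hold an open ballot in which agent $\gamma a$ chooses a left coset of $\Lambda$ inside $\gamma\Gamma_a$. Group $\Gamma_a$ fixes no action of $a$, so it fixes no result.

For item 2, consider the pairs $(W,T)$ in which $W$ is a finite vector space over $\mathbb F_p$ with a linear action of $\Gamma$, and $T$ is a nonempty invariant affine subspace with no point fixed by $\Gamma$. Such a pair exists: take the vectors with coordinate sum 1 in $\mathbb F_p^{\Gamma a}$. Indeed, a fixed vector is constant, and $p$ divides $|\Gamma a|=|\Gamma|$.

Choose a pair with the smallest $|T|$, and let $T$ be a coset of the subspace $V$. Then $V$ is invariant and nonzero. Suppose that $V$ has a nonzero proper invariant subspace $U$. Either some coset of $U$ inside $T$ is invariant, or $T/U$ has no fixed point. Both cases give a smaller pair, which is impossible.

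Hence, $V$ is spanned by the orbit of any nonzero vector $u\in V$. Apply Lemma 2 with $U_{\gamma a}=\mathbb F_p\,\gamma u$, and with $U_b=0$ for $b\notin\Gamma a$. ∎

## 5 Equitable Mechanisms

A committee of 100 agents needs 100 actions per agent to run the Modulo mechanism. The next theorem shows that an equitable election is possible with five actions, or with ten if it must take a single round.

**Theorem 1.** *The smallest width of an equitable gap-free mechanism with $n$ agents is the largest prime divisor of $n$. Among mechanisms of depth at most 2, it is the product of the distinct prime divisors of $n$.*

*Proof.* Consider an equitable gap-free mechanism of width $k$. Call the first dictator on the path to a leaf the *ruler* of this leaf. Let all actions be chosen independently and uniformly at random. Symmetries preserve the probabilities of leaves and map rulers to rulers. Thus, each agent is the ruler with probability $1/n$. This probability is a sum of fractions whose denominators are products of numbers not exceeding $k$. Hence, no prime divisor of $n$ exceeds $k$.

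The root has no dictator, because such an agent would be fixed by all symmetries. Thus, if the depth is at most 2, the ruler is determined by the profile at the root. All agents have the same number $k_0$ of actions there. Hence, $n$ divides $k_0^n$, and each prime divisor of $n$ divides $k_0$.

For the constructions, let $\mathcal A=\mathbb Z_n$ and consider the group of rotations. Each of its subgroups has trivial agent stabilisers and order dividing $n$. The first upper bound follows from Lemma 3 and item 2 of Lemma 4, by induction on the order of the subgroup.

For the second, hold simultaneously one sum ballot for each prime $p$ dividing $n$. Take $W=\mathbb F_p^{\mathcal A}$ with standard basis $(\mathbf e_a)$. Let $U_a$ be spanned by $\mathbf e_a-\mathbf e_{a+1}$, and let $T$ consist of the vectors with sum 1. A rotation of order $p$ splits the agents into cycles of length $p$, so it fixes no vector of $T$. Therefore, each combined result has a trivial stabiliser, and Lemma 3 applies. ∎

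## 6 Anonymous Mechanisms

Four agents can elect a dictator anonymously by announcing one bit each. Identify them with the elements of the field $\mathbb F_4=\{0,1,\omega,\omega^2\}$. Let $s$ be the sum of the agents who announce 1. The dictator is
$$\begin{cases}\omega s&\text{if the number of these agents is even},\\ \omega^2s&\text{if it is odd}.\end{cases}$$

All permutations of $\mathbb F_4$ are generated by the three in the table. For each of them, move the bits along with the agents and then flip the indicated bits.

| Permutation | Bits flipped | Parity | New value of $s$ |
|---|---|---|---|
| $a\mapsto\omega a$ | none | kept | $\omega s$ |
| $a\mapsto a^2$ | at $0$ | reversed | $s^2$ |
| $a\mapsto a+1$ | at $0$ and $\omega^2$ | kept | $s+\omega^2$ if even, $s+\omega$ if odd |

In each row, the new dictator is the image of the old one, because $\omega^3=1$. Thus, the mechanism is anonymous. This example turns out to be one of only two exceptions to a general rule.

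**Theorem 2.** *For each $n\ge2$, there is an anonymous gap-free mechanism with $n$ agents. The smallest width of such a mechanism is*
$$\begin{cases}n&\text{if $n$ is prime},\\ 2&\text{if } n=4,\\ 3&\text{if } n=6,\\ n-1&\text{otherwise}.\end{cases}$$

Earlier work on responsibility gaps characterises their absence [Braham and van Hees, 2018; Duijf and Van De Putte, 2022; Naumov and Tao, 2025], determines the complexity of detecting them [Jiang and Naumov, 2025], or removes them by redistributing control [Mohsen and Naumov, 2026]. We know of no earlier bound on the size of a symmetric gap-free mechanism. Divisibility conditions also govern the existence of anonymous and neutral voting rules without ties [Moulin, 1983]. There, the way permutations act on votes is fixed in advance. Here, the designer chooses it, and a lower bound must cover every choice.

The closest algebraic result is a quadratic lower bound, due to Babai and sharpened by Guralnick and Liebeck [2019], on the degree of a faithful permutation representation of a nonsplit extension of an alternating group. The same phenomenon lies behind our bound $n-1$. We give a direct argument in Lemma 6, because we need small values of $n$ and, later, products of alternating groups.

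The second exception comes from the hexacode.

**Lemma 5.** *There is an anonymous gap-free mechanism with six agents and width at most 3.* [proof in Appx. A]

An *arrangement* is a collection of nonempty rectangular arrays whose cells are in one-to-one correspondence with the agents. Its *row group* consists of the permutations of agents that apply an even permutation to the rows of each array and keep every agent in her column. Thus, the row group is a direct product of alternating groups.

A *minimal lift* of a permutation group $Q$ is a group of symmetries that induces exactly $Q$ and has no proper subgroup that does so. Every group of symmetries that induces all elements of $Q$ contains a minimal lift. Recall that a group is *perfect* if it has no nontrivial abelian quotient. Every solvable quotient of a perfect group is trivial.

**Lemma 6.** *Let $G$ be a minimal lift of the row group of an arrangement in which each array has at least seven rows. Then the subgroup $N$ of $G$ that fixes all agents is nilpotent, and $G_a$ is perfect for each agent $a$.* [proof in Appx. A]

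*Proof of Theorem 2.* Let $k=n$ if $n$ is prime and $k=n-1$ otherwise. We show by induction on $|\Gamma|$ that every group $\Gamma$ is $k$-electable. By Lemma 3, it suffices to find a shrinking ballot of width at most $k$ for each nontrivial $\Gamma$.

If some $\Gamma_a$ moves an agent $b$, then $\Gamma_a\cap\Gamma_b$ has index between 2 and $n-1$ in $\Gamma_a$, and item 1 of Lemma 4 applies. Otherwise, all agent stabilisers are trivial. Then $|\Gamma|$ divides $n$, and item 2 applies with a prime $p\le k$. Together with the four-agent example and Lemma 5, this proves the upper bounds.

Anonymous mechanisms are equitable. Thus, Theorem 1 gives the lower bounds for prime $n$ and for $n\in\{4,6\}$. It remains to rule out width at most $n-2$ for $n\ge8$.

Suppose that an anonymous gap-free mechanism has such a width. The alternating group $A_n$ is the row group of a single column. Let $G$ be its minimal lift, and let $N$ be as in Lemma 6. Consider a decision node $v$ fixed by $G$, an agent $a$, and the permutation group $Y$ that $G_a$ induces on $\Delta_v^a$.

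The quotient of $Y$ by the image of $N$ is a quotient of the simple group $G_a/N\cong A_{n-1}$. It is trivial, because $|Y|\le(n-2)!<|A_{n-1}|$. By Lemma 6, group $Y$ is therefore both nilpotent and perfect. Hence, $Y$ is trivial.

By item 1 of Lemma 1, group $G$ fixes a child of $v$. Starting at the root, we reach a leaf fixed by $G$. This contradicts item 2 of the same lemma. ∎

## 7 Length of the Election

For 100 agents, the mechanism of Theorem 2 can begin by asking everybody to name somebody else. If they name each other in pairs, fifty interchangeable pairs remain. Asking for longer lists of names removes symmetry faster, but it takes more actions. The next theorem shows that no design avoids this trade-off.

Let $w_r(n)$ be the smallest width of an anonymous gap-free mechanism with $n$ agents and depth at most $r+1$.

**Theorem 3.** *For all $n\ge2$ and $r\ge1$,*
$$10^{-4}\,n^{1/r}(\log n)^{1-1/r}\;\le\;\log w_r(n)\;\le\;4\,n^{1/r}\log n.$$

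Thus, an anonymous election can always be held in one round, but only with $2^{\Omega(n)}$ actions. By Theorem 1, an equitable one needs at most $n$. Polynomial width is achieved with $\lceil\log n\rceil$ rounds, and any fixed polynomial bound on the width forces $\Omega(\log n)$ rounds. The two bounds on $\log w_r(n)$ agree up to a constant factor once $r\ge\log\log n$.

The lower bound uses the principle that an object with a small orbit under an alternating group depends on only a few points [Dixon and Mortimer, 1996]. Arguments with such "supports" are familiar from symmetric circuits [Anderson and Dawar, 2017]. They do not suffice here, because a symmetry can rename actions while moving no agent. Lemma 6 lets us control these symmetries.

We start with the upper bound. Call agents $b$ and $c$ in the same $\Gamma$-orbit *twins* if $\Gamma_b=\Gamma_c$. Let $m(\Gamma)$ be the smallest number of twin classes in an orbit. Note that $m(\Gamma)\le n$.

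**Lemma 7.** *Let $D\ge2$ be an integer.*

1. *If $m(\Gamma)>D$, then there is a $\Gamma$-ballot of width at most $n^D$ such that $m(\Gamma_t)\le m(\Gamma)/D$ for each result $t$.*
2. *If $m(\Gamma)\le D$, then there is a $\Gamma$-ballot of width at most $n^{2D}$ such that $\Gamma_t$ fixes an agent for each result $t$.*

[proof in Appx. A]

By Lemma 3, Lemma 7, and induction on $r\ge1$, every group with $m(\Gamma)\le D^r$ is $(n^{2D},r)$-electable. Taking $D=\lceil n^{1/r}\rceil\le2n^{1/r}$ proves the upper bound in Theorem 3.

For the lower bound, we follow a path along which much symmetry survives.

**Definition 6.** A node $v$ is *$m$-symmetric* if there is an arrangement, with $m-1$, $m$, or $m+1$ rows in each array, such that every element of its row group is induced by a symmetry that fixes $v$.

The root of an anonymous mechanism is $n$-symmetric. Allowing three different numbers of rows makes divisibility assumptions on $n$ unnecessary.

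**Lemma 8.** *Let $1\le d\le\beta$ be integers, and let $v$ be an $m$-symmetric decision node of a mechanism of width at most $2^\beta$. If*
$$m\ge72\beta\qquad\text{and}\qquad\Big(\frac{m}{2\beta}\Big)^d\ge2^\beta,$$
*then $v$ has a $u$-symmetric child for some $u\ge m/(9d)$.* [proof in Appx. A]

Appendix B derives the lower bound by applying this lemma $r$ times.

## 8 Mechanisms with Imperfect Information

One might hope to lower these costs by hiding information from the agents. Naumov and Tao [2025] model this by adding an indistinguishability relation on decision nodes for each agent. They replace $win_a(o)$ by a set $ewin_a(o)$ and obtain three different classes: elected epistemic dictatorships, epistemic-gap-free mechanisms, and elected semi-epistemic dictatorships. In this setting, we also require a symmetry $g$ to map the relation of each agent $a$ to that of $ga$.

Theorems 1, 2, and 3 hold unchanged for each of the three classes. Indeed, $ewin_a(o)\subseteq win_a(o)$ [Naumov and Tao, 2025, Lemma 1]. Thus, a mechanism in any of these classes is gap-free once the relations are ignored, and our lower bounds apply to it. Conversely, if all relations are equality, then $ewin_a(o)=win_a(o)$. Hence, our constructions belong to all three classes.

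## 9 Conclusion

A gap-free mechanism for a binary decision has to elect a dictator, but its rules can be invariant, up to the names of actions, under every permutation of the agents. We have found the exact number of actions that this takes, and a nearly tight trade-off between actions and rounds. Giving all agents the same role can be far cheaper. For $n=2^j\ge8$, an equitable election takes one round with two actions. An anonymous one needs $n-1$ actions with any number of rounds, and exponentially many with one round.

The bounds in Theorem 3 differ by a factor of order $(\log n)^{1/r}$. In particular, we have not determined where the cost of a one-round election lies between order $n$ and order $n\log n$ bits per agent. Also, the lower bounds depend on the absence of chance moves. With a fair lottery over the agents, two actions would suffice.

# Technical Appendix

## A Auxiliary Lemmas

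**Proof of Lemma 5.** We use the following standard facts about the hexacode [Wilson, 2009, Sections 2.7 and 5.2]. Its group $G=3\cdot S_6$ of semilinear monomial automorphisms acts on $\mathbb F_4^6$ and induces every permutation of the six coordinate axes. The kernel of this action on the axes is the group $Z$ of the three nonzero scalars. The preimage of $A_6$ is perfect.

Let the actions of agent $a$ be the three nonzero vectors on axis $a$. Let the result of a profile be its $Z$-orbit. This is a ballot for $S_6=G/Z$. Suppose that $A_6$ fixes a result. Then the preimage of $A_6$ permutes the three profiles in this result. It does so trivially, because it is perfect and $S_3$ is solvable. This is impossible, because its subgroup $Z$ moves them.

By Lemma 3, it now suffices to show that every $\Gamma\le S_6$ that does not contain $A_6$ is 3-electable. By induction on $|\Gamma|$, we only need a shrinking ballot of width at most 3 when $\Gamma$ fixes no agent.

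*Case 1: 5 does not divide $|\Gamma|$.* Then $|\Gamma|=2^i3^j$, so $\Gamma$ is solvable by Burnside's theorem. Thus, $\Gamma_a$ is trivial or has a subgroup of index 2 or 3. Lemma 4 applies in both cases.

*Case 2: 5 divides $|\Gamma|$.* Then $\Gamma$ contains a 5-cycle, which fixes some agent $a$. Group $\Gamma$ moves $a$, so it is transitive and $|\Gamma|=6|\Gamma_a|$. A subgroup of $S_5$ that contains a 5-cycle has order 5, 10, 20, 60, or 120. The last two orders would imply that $\Gamma$ contains $A_6$. Order 5 is impossible, because every group of order 30 has an element of order 15 and $S_6$ has none. Hence, $\Gamma_a$ has order 10 or 20 and has a subgroup of index 2. Item 1 of Lemma 4 applies. ∎

**Proof of Lemma 6.** Let $Q=G/N$ be the row group. If $P$ is a Sylow subgroup of $N$, then $G=N\cdot N_G(P)$ by the Frattini argument. Thus, $N_G(P)=G$ by minimality. All Sylow subgroups of $N$ are therefore normal, so $N$ is nilpotent. Also, the commutator subgroup of $G$ maps onto the perfect group $Q$. Hence, $G$ is perfect.

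Number the rows of the array that contains $a$ by $1,\dots,m$, with $a$ in row 1. Then $G_a$ is the stabiliser of row 1. Suppose that $G_a$ is not perfect. Then there is a surjective homomorphism $\chi:G_a\to\mathbb F_p$ for some prime $p$.

Choose $t_i\in G$ that maps row 1 to row $i$. Identify the coset $t_ih\ker\chi$, where $h\in G_a$, with the pair $(i,\chi(h))$. Then $G$ acts transitively on $X=\{1,\dots,m\}\times\mathbb F_p$ by
$$g(i,z)=(gi,\;z+c_i(g)),\qquad c_i(g)=\chi(t_{gi}^{-1}gt_i).$$
Note that
$$c_i(gh)=c_{hi}(g)+c_i(h).\tag{1}$$

*Claim. There are $x_1,\dots,x_m\in\mathbb F_p$ such that the stabiliser of the set $\{(i,x_i)\mid i\le m\}$ induces $A_m$ on the rows.*

*Proof of Claim.* Let $K$ consist of the vectors $(c_1(g),\dots,c_m(g))$ for the elements $g$ that fix all $m$ rows. By (1), it is a subspace of $\mathbb F_p^m$. Conjugation shows that it is invariant under $A_m$.

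*Case 1: $K$ contains a nonconstant vector.* Some 3-cycle moves this vector. Subtracting the image gives a nonzero vector $y\in K$ with at most three nonzero coordinates. Choose $i$ with $y_i\ne0$ and distinct indices $i',j,j'$ at which $y$ vanishes. Subtracting from $y$ its image under $(i\,i')(j\,j')$ gives $y_i(\mathbf e_i-\mathbf e_{i'})$. By 2-transitivity, $K$ contains all vectors with sum zero.

By (1), the map $g\mapsto\sum_ic_i(g)$ is a homomorphism. It vanishes because $G$ is perfect. Hence, for each $g$, there is an element $h$ that fixes all $m$ rows and satisfies $c_i(h)=-c_i(g)$ for all $i$. The element $gh$ permutes the rows as $g$ does, and $c_i(gh)=0$. Thus, we can take $x_i=0$.

*Case 2: all vectors in $K$ are constant.* Let $G$ act on the triples $(i,j,z)$ with $i\ne j$ by
$$g(i,j,z)=(gi,\;gj,\;z+c_j(g)-c_i(g)).$$
Elements that fix all $m$ rows act trivially, so this is an action of $A_m$. The stabiliser of rows 1 and 2 is the perfect group $A_{m-2}$. It acts on the triples $(1,2,z)$ by translations, so it fixes them. Thus, the orbit of $(1,2,0)$ is the graph of a function $f$ such that
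$$f(gi,gj)=f(i,j)+c_j(g)-c_i(g).\tag{2}$$

By (2) and 3-transitivity, $f(i,j)+f(j,l)-f(i,l)$ has the same value for all distinct $i,j,l$. Subtract this value from $f$. This preserves (2) and gives $f(i,j)+f(j,l)=f(i,l)$. Exchanging $i$ and $j$ shows that $f(j,i)=-f(i,j)$. Hence, $f(i,j)=x_j-x_i$, where $x_1=0$ and $x_j=f(1,j)$ for $j>1$.

By (2), the value $x_i+c_i(g)-x_{gi}$ does not depend on $i$. By (1), it defines a homomorphism from $G$ to $\mathbb F_p$, which must vanish. Therefore, all of $G$ preserves the set in the claim. ⊠

Let $H$ be the stabiliser from the claim. Let $J$ be the subgroup of $G$ that fixes all $m$ rows. It acts on $X$ through an abelian group, so its commutator subgroup acts trivially and lies in $H$. This commutator subgroup induces the whole product of the alternating groups of the other arrays, because that product is perfect. Together with the claim, this shows that $H$ induces $Q$. Hence, $H=G$ by minimality. This contradicts the transitivity of $G$ on $X$. ∎

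**Proof of Lemma 7.** Let $B=\Gamma a$ be an orbit with $m=m(\Gamma)$ twin classes. Group $\Gamma$ permutes these classes. Only agents in $B$ take part in the ballots.

*Item 1.* Hold an open ballot in which each agent names an ordered list of $D$ agents of $B$ from different classes. Its width is at most $n^D$.

Let $H$ be the stabiliser of a result, and choose $b\in B$ with the largest $|H_b|$. If an agent $c\in Hb$ has named $c'$, then $H_c\le H_{c'}$. By maximality, $H_c=H_{c'}$. Agents who are twins for $\Gamma$ also have equal stabilisers in $H$. Thus, each of the groups $H_c$, for $c\in Hb$, is the stabiliser of every member of at least $D$ of the $m$ classes. Hence, there are at most $m/D$ distinct such groups, and $m(H)\le m/D$.

*Item 2.* The group $\Lambda=N_\Gamma(\Gamma_a)/\Gamma_a$ acts on $B$ from the right by $(\gamma a)\cdot(\nu\Gamma_a)=\gamma\nu a$. This action is free and commutes with $\Gamma$. Its orbits are the twin classes. In particular, $|\Lambda|\le n$. Hold the following ballots simultaneously.

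(a) An open ballot in which each agent names a linear order of the $m$ classes. Its width is $m!$.

(b) A sum ballot in $\mathbb Z_m^m$, with coordinates indexed by the classes. For each $b\in B$, subgroup $U_b$ consists of all vectors with sum 0. The results are the vectors with sum 1. Its width is $m^{m-1}$.

(c) One sum ballot in $\mathbb F_p^B$ for each prime $p$ dividing $|\Lambda|$. Choose a Sylow $p$-subgroup $P$ of $\Lambda$ and generators $\lambda_1,\dots,\lambda_e$ of $P$ with $p^e\le|P|$. Let $U_b$ be spanned by the vectors $\mathbf e_b-\mathbf e_{b\lambda_i}$. Together, these subspaces span the vectors with sum 0 on each $P$-orbit. The results are the vectors with sum 1 on each $P$-orbit. The width is at most $|P|$.

The combined width is at most $m!\,m^{m-1}|\Lambda|\le n^{2D}$. Let $H$ be the stabiliser of a combined result. Consider a class $C$ and its setwise stabiliser $H_C$.

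Identify $C$ with $\Lambda$ using the right action. Elements of $H_C$ commute with this action, so they act on $C$ as left multiplications. Suppose that $H_C$ acts nontrivially. Then one of its elements acts as multiplication by some $\lambda$ of prime order $p$. By Sylow's theorem, $\lambda\in\eta P\eta^{-1}$ for some $\eta\in\Lambda$. This element preserves the $P$-orbit $\eta P$ and splits it into cycles of length $p$. The result of ballot (c) is constant on each cycle, so its sum over $\eta P$ is 0. This is a contradiction.

Thus, $H_C$ fixes every agent in $C$. By ballot (a), it fixes a linear order of the classes and hence every class. It follows that all $H$-orbits on the classes have the same size $h$, which divides $m$. The result of ballot (b) is constant on these orbits, so 1 is a multiple of $h$ modulo $m$. Therefore, $h=1$, and $H=H_C$ fixes an agent. ∎

The next lemma is used in the proof of Lemma 8.

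**Lemma 9.** *Let a finite group $Y$ act on a set $O$ with $|O|\le2^\beta$, where $\beta\ge1$ is an integer. Suppose that $N$ is a nilpotent normal subgroup that is transitive on $O$, and that $Y/N$ is a direct product of alternating groups of degrees at least $4(\beta+1)$. Then the group induced by $Y$ on $O$ is solvable.*

*Proof.* We use induction on $|O|$. The case $|O|=1$ is trivial.

Suppose that $Y$ preserves a nontrivial partition of $O$ into blocks. The induction hypothesis applies to its action on the set of blocks. It also applies to the action of $Y_C$ on a block $C$, because $N_C$ is transitive on $C$ and $Y_C/N_C\cong Y/N$. Thus, the induced group embeds in a wreath product of two solvable groups.

Now suppose that the action is primitive. Let $\bar Y$ and $\bar N$ be the induced groups. The centre of $\bar N$ is a nontrivial abelian normal subgroup of $\bar Y$. By primitivity, it is regular, elementary abelian, and equal to its own centraliser. Hence, $\bar N\cong\mathbb F_p^e$ with $e\le\beta$, and $\bar Y/\bar N$ embeds in $GL_e(\mathbb F_p)$.

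If $\bar Y/\bar N$ is nontrivial, then it contains one of the alternating factors. Thus, it contains $\mathbb Z_q^{\beta+1}$ for a prime $q\in\{2,3\}$ different from $p$. Such a subgroup is diagonalisable over the algebraic closure of $\mathbb F_p$, which requires $e\ge\beta+1$. Therefore, $\bar Y=\bar N$ is abelian. ∎

We also use the following special case of Theorem 5.2A of Dixon and Mortimer [1996].

**Small index theorem.** *Let $q\ge10$ and $1\le d\le q/4$ be integers. Each subgroup of $A_q$ of index less than $\binom qd$ contains the pointwise stabiliser in $A_q$ of a set of fewer than $d$ points.*

**Proof of Lemma 8.** Call the arrangement that makes $v$ an $m$-symmetric node *old*, and let $Q$ be its row group. We first merge its rows into longer ones. Then we find a child of $v$ at which the longer rows remain interchangeable.

Let $S=6d+2$, and let $u$ be an integer nearest to $m/S$. Because $m\ge72d$,
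$$u\ge\frac m{8d}-\frac12\ge\frac m{9d}\ge8.$$
The number of rows of an old array is $Su+e$ for some $e$ with $|e|\le3d+2$. For this array, let
$$s_{-1}=d+\max(-e,0),\qquad s_0=4d+2-|e|,\qquad s_1=d+\max(e,0).$$
Each of these numbers is at least $d$, and
$$Su+e=(u-1)s_{-1}+us_0+(u+1)s_1.$$

Thus, the old rows can be distributed among three *new* arrays, indexed by $j\in\{-1,0,1\}$. Array $j$ has $u+j$ rows. Each of them concatenates $s_j$ rows from each old array, in the same pattern. Every new row contains at least $d$ rows of every old array.

Let $Q'$ be the new row group. An even permutation of the rows of a new array acts on each old array as a product of disjoint copies of this permutation. Hence, $Q'\le Q$.

Choose a minimal lift $G$ of $Q$ that fixes $v$, and a minimal lift $H\le G$ of $Q'$. Let $N$ be the subgroup of $G$ that fixes all agents. By Lemma 6, group $N$ is nilpotent and each group $H_a$ is perfect. By item 1 of Lemma 1, it suffices to show that $H_a$ fixes an action in $\Delta_v^a$ for each agent $a$.

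The group $Q_a=G_a/N$ permutes the $N$-orbits in $\Delta_v^a$. It has one direct factor for each old array: the alternating group on the rows of this array that do not contain $a$. Each factor has degree $q\ge m-2$. Choose an $N$-orbit $O$. Its stabiliser in such a factor has index at most
$$2^\beta\le\Big(\frac m{2\beta}\Big)^d<\Big(\frac qd\Big)^d\le\binom qd.$$
By the small index theorem, we can mark at most $d-1$ rows in each factor so that all even permutations of its unmarked rows preserve $O$.

Each factor is $(d-1)$-transitive. Thus, after replacing $O$ and the marks by their images under an element of $Q_a$, we may assume that all marked rows lie inside the new row of $a$.

Let $R\le Q_a$ be the product of the alternating groups on the unmarked rows of the factors. Their degrees are at least $m-1-d\ge4(\beta+1)$. The preimage $Y$ of $R$ in $G$ preserves $O$. By Lemma 9, it induces a solvable group on $O$.

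An element of $Q'_a$ fixes every agent in the new row of $a$. Hence, it fixes all marked rows, so $Q'_a\le R$ and $H_a\le Y$. Because $H_a$ is perfect, it acts trivially on $O$. In particular, it fixes an action of $a$. ∎

## B Proof of the Lower Bound in Theorem 3

Following an execution that preserves symmetry is the classical way to rule out leader election [Angluin, 1980]. In our setting some symmetry is lost in each round, and Lemma 8 bounds the loss.

Consider an anonymous gap-free mechanism of width $k$ and depth at most $r+1$. Let $\beta=\lceil\log k\rceil$ and $c=1/4802$. By Theorem 2, we have $k\ge\max(2,n/2)\ge\sqrt n$. Thus,
$$\tfrac12\log n\le\beta\le2\log k.\tag{3}$$
Because $c/2>10^{-4}$, it suffices to prove that
$$\beta\ge c\,n^{1/r}(\log n)^{1-1/r}.\tag{4}$$

By item 2 of Lemma 1, an $m$-symmetric node with $m\ge8$ is a decision node of depth less than $r$. If $m\ge72\beta$, then Lemma 8 applies with $d=\beta$ and gives a $u$-symmetric child with $u\ge8$. Hence,
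$$\text{no node of depth } r-1 \text{ is $m$-symmetric with } m\ge72\beta.\tag{5}$$
For $r=1$, this gives $n<72\beta$, which implies (4). From now on, let $s=r-1\ge1$.

*Claim. If a real number $D\ge2$ satisfies $\beta\le sD\log D$, then $n<72\beta(49D)^s$.*

*Proof of Claim.* For $0\le i\le s$, let
$$\mu_i=72\beta\prod_{l=1}^i\frac{18sD}{l}.$$
Then $\mu_i\ge72\beta D^i$. Also, $\mu_s\le72\beta(49D)^s$, because $s^s/s!\le\mathrm e^s$ and $18\mathrm e<49$.

Consider an $m$-symmetric node with $m\ge\mu_i$, where $i\ge1$. Let $d=\min(\beta,\lceil sD/i\rceil)$, so that $d\le2sD/i$. The assumptions of Lemma 8 hold if $d=\beta$. They also hold otherwise, because then
$$\Big(\frac m{2\beta}\Big)^d\ge D^{id}\ge D^{sD}\ge2^\beta.$$
Thus, the node has a $u$-symmetric child with $u\ge\mu_i/(9d)\ge\mu_{i-1}$. If $n\ge\mu_s$, then $s$ such steps from the root contradict (5). Therefore, $n<\mu_s$. ⊠

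Let $x=n/(72\beta)$. If $x\le n^{1/3}$, then
$$\beta\ge n^{2/3}/72\ge c\sqrt{n\log n}.$$
This implies (4), because $r\ge2$ and the right-hand side of (4) decreases with $r$.

Suppose now that $x>n^{1/3}$, and let $D=x^{1/s}/49$. We show that
$$\beta\ge c\,x^{1/s}\log n.\tag{6}$$
If $D<49$, then $x^{1/s}<2401$, and (6) follows from (3). If $D\ge49$, then $\beta>sD\log D$ by the claim, because $n=72\beta(49D)^s$. In this case,
$$s\log D\ge\tfrac s2\log(49D)=\tfrac12\log x>\tfrac16\log n.$$
Thus, $\beta>x^{1/s}(\log n)/294$, which again gives (6).

Finally, raising (6) to the power $s$ and substituting $x=n/(72\beta)$ gives
$$\beta^r\ge\frac{c^{r-1}}{72}\,n(\log n)^{r-1}\ge c^r\,n(\log n)^{r-1}.$$
This proves (4) and completes the proof of Theorem 3. ∎
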